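\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{How Far Can I.I.D.\ Noise Be Truncated\\ in Private Word Substitution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A word can be privatized by adding i.i.d.\ noise to its distances from nearby words and returning the arg-min. For $n$ words with diameter $\Delta$ and minimum distance $\Delta_0$, the truncated Gumbel mechanism confines this noise to $[-\Delta,\Delta]$ and claims pure metric differential privacy for $\eps>2(1+\log n)/\Delta_0$. We give a vocabulary on which this claim fails, and then determine the limits of the design over all noise laws and all rules for choosing how many neighbors to keep. Our bounds are worst-case over Euclidean vocabularies of unrestricted dimension, with ties broken uniformly. (1) For fixed $0<\Delta_0<\Delta$, the smallest $\eps$ attainable with noise in $[-\Delta,\Delta]$ is $(1+o(1))\log\log n/\Delta_0$, and each further $\Delta$ of noise width applies one more logarithm. (2) For $\eps\Delta\le1$ and no assumption on $\Delta_0$, the smallest noise width is $\Theta(\Delta\log^*n+1/\eps)$, whereas every log-concave law needs width $\Omega(\Delta\log n)$. The noise attaining (2) also reproduces each output probability of the exponential mechanism to any fixed relative error.
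\end{abstract}

\section{Introduction}

Randomized word substitution is a common way to release text under metric differential privacy \citep{fernandes,feyisetan20a}. Each word is replaced by a random word, so that inputs which are close in an embedding space are hard to tell apart. Large noise values produce unrelated substitutes. It is therefore natural to truncate the noise, and \citet{feyisetan20b} list the choice of truncation bounds among the challenges of the area.

\citet{xu} proposed a concrete design, the truncated Gumbel mechanism. It keeps a random number of nearest neighbors of the input, adds i.i.d.\ Gumbel noise truncated to $[-C,C]$ to their distances, and outputs the word with the smallest noisy distance. They take $C$ to be the diameter $\Delta$ of the vocabulary, and state a privacy guarantee for $\eps>2(1+\log n)/\Delta_0$, where $n$ is the number of words and $\Delta_0$ is the smallest distance. The mechanism has since served as a baseline in benchmarks \citep{meisenbacher}.

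The design is unusual because it asks for \emph{pure} privacy from \emph{bounded} noise. This is not ruled out: only the arg-min is released, and with suitable noise every word can win once $2C>\Delta$. However, to our knowledge it was not known how small $\eps$ can be for a given $C$, or whether the dependence on $n$ can be removed by a better noise law.

In this paper, we answer both questions for worst-case Euclidean vocabularies of unrestricted dimension. The dependence on $n$ cannot be removed at any fixed $C$, but it can be made extremely weak. All lower bounds allow any i.i.d.\ noise law, tuned to the vocabulary, and any rule for the number of neighbors. Ties are broken uniformly. Our contributions are the following.
\begin{itemize}
\item We show that the privacy theorem of \citet{xu} is false as stated. On an explicit vocabulary and at an admissible $\eps$, it promises privacy loss $O(\log n)$, while the true loss is $\Omega(n)$.
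\item We find the best threshold that any repair with $C=\Delta$ can have. For fixed $0<\Delta_0<\Delta$ it is $(1+o(1))\log\log n/\Delta_0$. For $2C=m\Delta$ with a fixed integer $m\ge2$, the double logarithm becomes an $m$-fold logarithm, again with leading constant $1$.
\item We show that for $\eps\Delta\le1$, with no assumption on $\Delta_0$, the optimal truncation level is $\Theta(\Delta\log^*n+1/\eps)$. The upper bound comes from a new noise law that works in every metric space and nearly reproduces the exponential mechanism. Log-concave laws need $C=\Omega(\Delta\log n)$ in this regime.
\end{itemize}

\section{Related Work}

\paragraph{Private Word Substitution}
Metric privacy \citep{chatzikokolakis} generalizes differential privacy \citep{dwork}. Early text mechanisms perturb the embedding vector \citep{fernandes,feyisetan20a}. Later ones treat substitution as selection and use the exponential mechanism \citep{yue,carvalho}. The mechanism TEM of \citet{carvalho} truncates the \emph{distances} and leaves its Gumbel noise unbounded. These mechanisms are private for every $\eps>0$, and our lower bounds do not apply to them.

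\paragraph{Noisy Arg-Max}
Reporting the noisy maximum with Gumbel noise gives the exponential mechanism \citep{mcsherry,durfee}, and with exponential noise it gives permute-and-flip \citep{ding}. For three or more unrestricted scores, Gumbel is essentially the only i.i.d.\ law that yields softmax probabilities exactly \citep{yellott}. Apart from \citet{xu}, the closest work to ours is that of \citet{lebensold}, who show that Gaussian noisy arg-max has pure privacy when the scores are bounded. Their extremal input sets one score against all the others, a pattern that our lower bounds also use. They analyze one unbounded law, while we optimize over all bounded laws. Our analysis uses the standard view of the Gumbel trick as a race of exponential clocks \citep{maddison}.

\paragraph{Bounded Noise}
Bounded noise is well studied for releasing numerical answers under approximate privacy \citep{geng,dagan}. In particular, \citet{dagan} show that a tailored bounded law can beat truncations of familiar laws. The same holds here, for pure privacy and by a different construction. The function $\log^*$ also appears in the sample complexity of privately releasing thresholds \citep{bun}. We do not use those arguments.

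\section{Technical Preliminaries}

\paragraph{Metric Differential Privacy}
An \emph{$(n,\Delta_0,\Delta)$-vocabulary} is a metric space $(\W,d)$ with $n\ge2$ words in which all distances between distinct words lie in $[\Delta_0,\Delta]$. Taking $\Delta_0=0$ means that no separation is assumed. A vocabulary is \emph{Euclidean} if it embeds isometrically in a Euclidean space of some dimension. A mechanism $M:\W\to\W$ is \emph{$\eps d$-private} if
\[
\Pr[M(w)=u]\le e^{\eps d(w,w')}\Pr[M(w')=u]\qquad\text{for all }w,w',u\in\W .
\]
Applying $M$ independently to each word of a string gives the same guarantee for the sum of the distances, so we consider single words.

\paragraph{Truncated Mechanisms}
A \emph{neighbor list} of $w$ is a nonempty set of words which, whenever it contains $u$, contains every word strictly closer to $w$ than $u$ is. In particular it contains $w$.

\begin{definition}\label{def:trunc}
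A \emph{$C$-truncated mechanism} acts on input $w$ as follows. It chooses a neighbor list of $w$ by any random rule. Independently, it draws i.i.d.\ variables $(g_u)_{u\in\W}$ from a law on $[-C,C]$. It returns the listed word minimizing $d(w,u)+g_u$, with ties broken uniformly at random. The noise law may depend on the vocabulary and on $\eps$, but not on $w$.
\end{definition}

Given $n,\Delta_0,\Delta$, call a pair $(C,\eps)$ \emph{feasible} if every Euclidean $(n,\Delta_0,\Delta)$-vocabulary has an $\eps d$-private $C$-truncated mechanism. Feasibility is preserved when $C$ or $\eps$ increases. We write $\eps^*$ for the infimum of the feasible $\eps$ at a given $C$, and $C^*$ for the infimum of the feasible $C$ at a given $\eps$.

\paragraph{Truncated Gumbel Mechanism}
In Algorithm~2 of \citet{xu}, $\Delta$ and $\Delta_0$ are the exact largest and smallest distances, the list size is a truncated Poisson variable, and $C=\Delta$. The noise is obtained by truncating the Gumbel law with distribution function $\exp(-e^{-x/b})$, where
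\begin{equation}\label{eq:b}
b=\frac{2\Delta}{\min\{W(2\alpha\Delta),\ \log(\alpha\Delta_0)\}},\qquad
\alpha=\frac13\Big(\eps-\frac{2(1+\log n)}{\Delta_0}\Big),
\end{equation}
and $W$ is the Lambert function. Truncation can mean conditioning on $[-C,C]$ or clipping to it. We cover both readings.

\paragraph{Iterated Logarithms}
Logarithms are natural. We write $\exp^{(m)}$ for the $m$-fold iterate of $\exp$, and $\log^{(m)}$ for the $m$-fold iterate of $y\mapsto\log\max\{y,1\}$. For $z\ge0$, we have $y\le\exp^{(m)}(z)$ if and only if $\log^{(m)}y\le z$. Finally, $\log^*y$ is the least $m\ge0$ with $\log^{(m)}y\le1$.

\section{Overview of our Approach}\label{sec:overview}

Rescale so that $\Delta=1$, and shift the noise to $[0,L]$ with $L=2C$. Let $F(x)=\Pr[g\le x]$ and $\Lambda=nF$. Thus $\Lambda(x)$ is the expected number of words whose noise is at most $x$.

\paragraph{Limits on the Growth of the Noise}
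Take a regular simplex, in which all distances equal $1$. By the usual packing argument \citep{hardt}, privacy gives, for any fixed $w$,
\begin{equation}\label{eq:packing}
\sum_u\Pr[M(u)=u]\le e^{\eps}\sum_u\Pr[M(w)=u]=e^{\eps}.
\end{equation}
Whatever the list is, the input survives if its noise is at most $x+1$ and all other noises exceed $x$. Hence
\begin{equation}\label{eq:simplex}
\Lambda(x+1)\,(1-F(x))^{n-1}\le e^{\eps}\qquad\text{for all }x .
\end{equation}
The second factor is about $e^{-\Lambda(x)}$, so one unit of width can at most exponentiate $\Lambda$. Since $\Lambda$ must climb from $0$ to $n$, about $\log^*n$ units are needed. To obtain the dependence on $\Delta_0$, we use a vocabulary with two clusters of different sizes, which controls the first step of this climb more precisely.

\paragraph{Noise that Grows at the Limit}
Regard $d(w,u)+g_u$ as the arrival time of $u$ in a race. Every word has started by time $1$, so the race lasts beyond time $x$ with probability at most $e^{-\Lambda(x-1)}$. We may therefore multiply the arrival rate at $x$ by a small power of $e^{\Lambda(x-1)}$ with little effect on the outcome. Doing so at every $x$ makes $\Lambda$ grow like a tower of exponentials. Metric privacy also constrains inputs that are arbitrarily close, so we must control the derivatives of the winning probabilities as well as their values.

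\section{Tower Noise Mechanism}\label{sec:tower}

Algorithm~\ref{alg:tower} implements this idea with an accuracy parameter $\gamma$. Before conditioning, its noise has cumulative hazard $A/(\gamma n)$. The equation in Step~2 determines $A$ on $[0,1]$, then on $[1,2]$, and so on. The solution is finite, continuous, and strictly increasing to infinity on $[0,\infty)$. Without the delayed term $A(y-1)$, the hazard rate on $y>0$ would be that of a reflected Gumbel law. The delayed term compresses the part of that law which rarely wins. The list is always the whole vocabulary.

\begin{algorithm}[ht]\small
\SetKwInOut{Input}{Input}
\Input{Word $w$ of an $(n,\Delta_0,\Delta)$-vocabulary, in units where $\Delta=1$; parameters $\eps>0$, $0<\gamma\le1/10$.}
Set $h=\frac12e^{-9\gamma}\eps$, \ $\beta=\frac12\gamma^2e^{-h(1-\Delta_0)}$, \ $N=n(\eps+\log n)$.\\
Let $A(x)=0$ for $x\le0$ and $A(x)=\beta h\int_0^x\exp\big(hy+A(y-1)\big)\,dy$ for $x>0$. Set $L_0=A^{-1}(N)$.\\
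For each $u\in\W$, draw an independent $X_u\sim\mathsf{Exp}(1)$ conditioned on $\gamma nX_u\le N$.\\
Set $g_u=A^{-1}(\gamma nX_u)-L_0/2$.\\
\Return $\arg\min_{u\in\W}\ d(w,u)+g_u$.
\caption{Tower Noise Mechanism}\label{alg:tower}
\end{algorithm}

\begin{theorem}\label{thm:tower}
Let $\eps>0$, $0<\gamma\le1/10$ and $0\le\Delta_0\le\Delta$, with $\eps\Delta_0\le2\log n$. Put $h=\frac12e^{-9\gamma}\eps$ and $N=n(\eps\Delta+\log n)$. On every $(n,\Delta_0,\Delta)$-vocabulary, Algorithm~\ref{alg:tower} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It is $\eps d$-private.
\item For all $w,u$, the ratio of $\Pr[M(w)=u]$ to $e^{-hd(w,u)}/\sum_ve^{-hd(w,v)}$ lies in $[e^{-4\gamma},e^{4\gamma}]$.
\item It is $C$-truncated whenever, for some integer $m\ge1$,
\[
2C+\Delta_0\ \ge\ m\Delta+\frac{\log^{(m)}N+2\log(1/\gamma)+4}{h}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tower}. Since $\Delta_0$ is only a lower bound on the distances, the condition $\eps\Delta_0\le2\log n$ can always be met by decreasing it. By part (b), the expectation of any nonnegative loss is within a factor $e^{4\gamma}$ of its value under the exponential mechanism with parameter $e^{-9\gamma}\eps$.

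\section{Theoretical Results}

We examine the truncated design through three questions.
\begin{enumerate}[label=\textbf{Q\arabic*}]
\item Does truncated Gumbel noise provide its stated guarantee?
\item At the same truncation level, how small can $\eps$ be with the best noise?
\item How much width does a given $\eps$ require?
\end{enumerate}
Table~\ref{tab:summary} collects the answers to Q2 and Q3.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Noise}&\textbf{Setting}&\textbf{Bound}&\textbf{Result}\\\midrule
best law&$C=\Delta$, fixed $0<\Delta_0<\Delta$&$\eps^*=(1+o(1))\log\log n/\Delta_0$&Theorem~\ref{thm:sharp}\\
best law&fixed $2C\in(m\Delta,(m+1)\Delta]$, $\Delta_0=0$&$\eps^*=\Theta(\log^{(m)}n)$&Theorem~\ref{thm:logstar}\\
best law&$\eps\Delta\le1$, $\Delta_0=0$&$C^*=\Theta(\Delta\log^*n+1/\eps)$&Theorem~\ref{thm:logstar}\\
log-concave&$\eps\Delta\le1$, regular simplex&$C\ge\frac14\Delta\log n$&Proposition~\ref{prop:logconcave}\\\bottomrule
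\end{tabular}
\caption{Limits of $C$-truncated mechanisms. In the second row, $m\ge1$ is a fixed integer.}\label{tab:summary}
\end{table}

\subsection{Privacy Loss of Truncated Gumbel Noise (Q1)}

\begin{proposition}\label{prop:gumbel}
Run the truncated Gumbel mechanism with scale $b\ge\Delta$ on any vocabulary, and let $d(w,u)=\Delta$. Under either reading of truncation and any tie-breaking rule,
\[
\log\frac{\Pr[M(u)=u]}{\Pr[M(w)=u]}\ \ge\ \frac1{16}\sum_{v\in\W}\Big(1-\frac{d(w,v)}{\Delta}\Big)-\log n .
\]
For every $n\ge2000$, there is a Euclidean vocabulary with $\Delta_0=1$ and $\Delta=2$ on which the mechanism, calibrated by \eqref{eq:b} for $\eps=2\log n+8$, is not $\eps d$-private.
\end{proposition}

The proof is in Appendix~\ref{app:gumbel}. For $n=48{,}210$, the vocabulary size used to compute the IMDb threshold in \citet{xu}, our example has loss above $1495$, and the stated guarantee allows less than $60$. The proof of their Theorem~1 evaluates probabilities with the untruncated Gumbel distribution function, although the noise is truncated. Without truncation, a distant word can win by drawing one very low value. With truncation, it wins only if all the nearer words avoid low values, which can be exponentially unlikely in $n$.

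\subsection{The Optimal Privacy Threshold (Q2)}

\begin{theorem}\label{thm:sharp}
Fix $0<\Delta_0<\Delta$ and an integer $m\ge2$, and let $2C=m\Delta$. As $n\to\infty$,
\[
\eps^*=(1+o(1))\,\frac{\log^{(m)}n}{\Delta_0}.
\]
The upper bound holds for all metrics, with a noise law supported on $m+1$ points.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The case $m=2$ is the truncation level of \citet{xu}. There, a change of noise law gives a valid guarantee with $\log\log n$ in place of $2\log n$, and no choice of noise or list rule does asymptotically better. We make no utility claim for the discrete law. At twice this threshold, namely $\eps=(2+o(1))\log\log n/\Delta_0$, Theorem~\ref{thm:tower} with $m=2$ also gives the utility of the exponential mechanism.

\subsection{The Optimal Truncation Level (Q3)}

The next bound is a non-asymptotic converse to Theorem~\ref{thm:tower}(c). Both are governed by the quantity $2C+\Delta_0$.

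\begin{theorem}\label{thm:lower}
Let $m\ge1$ be an integer, $0<\Delta_0<r\le\Delta$, and $2C+\Delta_0<m\Delta+r$. If
\[
\log^{(m)}n>2\eps r+\log(2+\eps r)+\log(2+\eps\Delta)+7,
\]
then there is a Euclidean vocabulary with $n$ words, minimum distance $\Delta_0$ and diameter $\Delta$ on which no $C$-truncated mechanism is $\eps d$-private.
\end{theorem}

Together with a separate estimate for small $\eps$, the two bounds give the trade-off between width and privacy.

\begin{theorem}\label{thm:logstar}
Let $\Delta_0=0$.
\begin{enumerate}[label=(\alph*)]
\item Uniformly over $n\ge2$ and $0<\eps\Delta\le1$, we have $C^*=\Theta(\Delta\log^*n+1/\eps)$.
\item For any fixed $\eps\Delta>0$, we have $2C^*/\Delta=\log^*n+O(1)$ as $n\to\infty$.
\item Fix $2C=m\Delta+r$ with an integer $m\ge1$ and $0<r\le\Delta$. Then $\eps^*=\Theta(\log^{(m)}n/r)$ as $n\to\infty$. If $r<\Delta$, then $\frac12-o(1)\le\eps^*r/\log^{(m)}n\le2+o(1)$.
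\end{enumerate}
\end{theorem}

The familiar noise laws are far from this optimum. The following bound covers Gumbel, Laplace, exponential and Gaussian noise of any location and scale, conditioned on any interval.

\begin{proposition}\label{prop:logconcave}
If a $C$-truncated mechanism whose noise has a log-concave density is $\eps d$-private on $n$ words at mutual distance $\Delta$, then $2C\ge\Delta\log n/(1+\eps\Delta)$.
\end{proposition}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}, and the other two results in Appendix~\ref{app:logstar}.

\section{Discussion and Conclusion}

We determined how far the truncated arg-min design can be improved on worst-case vocabularies. With i.i.d.\ noise, no fixed width supports a fixed $\eps$ for all $n$, but a width of about $\Delta\log^*n$ does. This cost comes from the i.i.d.\ requirement. If dependence is allowed, one can draw reflected Gumbel variables, subtract their minimum, and cap them at any level above $\Delta$ without changing the arg-min.

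Our results describe limits of the design, and we have not run experiments. At practical vocabulary sizes, the additive constants dominate the higher iterated logarithms. We leave three questions open: 1) the leading constant in Theorem~\ref{thm:logstar}(c), which we locate within a factor of four when $r<\Delta$; 2) the threshold in a prescribed embedding dimension, since our hard vocabularies have dimension of order $n$; 3) the best utility available at the exact threshold of Theorem~\ref{thm:sharp}.

\begin{thebibliography}{99}

\bibitem[Bun et~al.(2015)]{bun}
Mark Bun, Kobbi Nissim, Uri Stemmer, and Salil Vadhan. 2015.
Differentially private release and learning of threshold functions. In \emph{FOCS}.

\bibitem[Carvalho et~al.(2021)]{carvalho}
Ricardo Silva Carvalho, Theodore Vasiloudis, and Oluwaseyi Feyisetan. 2021.
TEM: High utility metric differential privacy on text. \emph{arXiv:2107.07928}.

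\bibitem[Chatzikokolakis et~al.(2013)]{chatzikokolakis}
Konstantinos Chatzikokolakis, Miguel E. Andr\'es, Nicol\'as E. Bordenabe, and Catuscia Palamidessi. 2013.
Broadening the scope of differential privacy using metrics. In \emph{PETS}.

\bibitem[Dagan and Kur(2022)]{dagan}
Yuval Dagan and Gil Kur. 2022.
A bounded-noise mechanism for differential privacy. In \emph{COLT}. arXiv:2012.03817.

\bibitem[Ding et~al.(2021)]{ding}
Zeyu Ding, Daniel Kifer, et~al. 2021.
The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. \emph{arXiv:2105.07260}.

\bibitem[Durfee and Rogers(2019)]{durfee}
David Durfee and Ryan Rogers. 2019.
Practical differentially private top-$k$ selection with pay-what-you-get composition. In \emph{NeurIPS}.

\bibitem[Dwork et~al.(2006)]{dwork}
Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. 2006.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}.

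\bibitem[Fernandes et~al.(2019)]{fernandes}
Natasha Fernandes, Mark Dras, and Annabelle McIver. 2019.
Generalised differential privacy for text document processing. In \emph{POST}.

\bibitem[Feyisetan et~al.(2020a)]{feyisetan20a}
Oluwaseyi Feyisetan, Borja Balle, Thomas Drake, and Tom Diethe. 2020a.
Privacy- and utility-preserving textual analysis via calibrated multivariate perturbations. In \emph{WSDM}.

\bibitem[Feyisetan et~al.(2020b)]{feyisetan20b}
Oluwaseyi Feyisetan, Abhinav Aggarwal, Zekun Xu, and Nathanael Teissier. 2020b.
Research challenges in designing differentially private text generation mechanisms. \emph{arXiv:2012.05403}.

\bibitem[Geng et~al.(2020)]{geng}
Quan Geng, Wei Ding, Ruiqi Guo, and Sanjiv Kumar. 2020.
Tight analysis of privacy and utility tradeoff in approximate differential privacy. In \emph{AISTATS}.

\bibitem[Hardt and Talwar(2010)]{hardt}
Moritz Hardt and Kunal Talwar. 2010.
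On the geometry of differential privacy. In \emph{STOC}.

\bibitem[Lebensold et~al.(2024)]{lebensold}
Jonathan Lebensold, Doina Precup, and Borja Balle. 2024.
On the privacy of selection mechanisms with Gaussian noise. In \emph{AISTATS}. arXiv:2402.06137.

\bibitem[Maddison(2016)]{maddison}
Chris J. Maddison. 2016.
A Poisson process model for Monte Carlo. In \emph{Perturbations, Optimization, and Statistics}. MIT Press.

\bibitem[McSherry and Talwar(2007)]{mcsherry}
Frank McSherry and Kunal Talwar. 2007.
Mechanism design via differential privacy. In \emph{FOCS}.

\bibitem[Meisenbacher et~al.(2024)]{meisenbacher}
Stephen Meisenbacher, Nihildev Nandakumar, Alexandra Klymenko, and Florian Matthes. 2024.
A comparative analysis of word-level metric differential privacy: Benchmarking the privacy-utility trade-off. \emph{arXiv:2404.03324}.

\bibitem[Xu et~al.(2020)]{xu}
Nan Xu, Oluwaseyi Feyisetan, Abhinav Aggarwal, Zekun Xu, and Nathanael Teissier. 2020.
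Differentially private adversarial robustness through randomized perturbations. \emph{arXiv:2009.12718}.

\bibitem[Yellott(1977)]{yellott}
John I. Yellott. 1977.
The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{Journal of Mathematical Psychology}, 15(2):109--144.

\bibitem[Yue et~al.(2021)]{yue}
Xiang Yue, Minxin Du, Tianhao Wang, Yaliang Li, Huan Sun, and Sherman S. M. Chow. 2021.
Differential privacy for text analytics via natural text sanitization. \emph{arXiv:2106.01221}.

\end{thebibliography}

\appendix

\section{Privacy Proof for the Tower Noise Mechanism}\label{app:tower}

In all appendices except Appendix~\ref{app:gumbel}, we rescale so that $\Delta=1$ and write $\rho=\Delta_0$. A common shift of the noise does not change the output, so we shift its range to start at $0$.

\begin{lemma}\label{lem:growth}
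For $z\ge0$ and every integer $m\ge1$, the function $A$ of Algorithm~\ref{alg:tower} satisfies
\[
A\Big(m-1+\frac{z+\log(2/\beta)+2}{h}\Big)\ge\exp^{(m)}(z).
\]
\end{lemma}

\begin{proof}
Let $x_1=(z+\log(2/\beta))/h$ and $x_{k+1}=x_k+1+2^{1-k}/h$. We show by induction that $A(x_k)\ge\exp^{(k)}(z)+k-1$. Since $\beta\le1$,
\[
A(x_1)\ge\beta(e^{hx_1}-1)=2e^z-\beta\ge e^z .
\]
On $[x_k+1,x_{k+1}]$ we have $A'\ge\beta he^{hx_1}e^{A(x_k)}\ge2he^{A(x_k)}$. Therefore
\[
A(x_{k+1})\ge2\,(e/2)^{k-1}\exp^{(k+1)}(z)\ge\exp^{(k+1)}(z)+k,
\]
where we used $\exp^{(k+1)}(z)\ge k+1$. The lemma follows because $x_m\le x_1+m-1+2/h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tower}]
We have $\log(2/\beta)=h(1-\rho)+\log4+2\log(1/\gamma)$. Lemma~\ref{lem:growth} with $z=\log^{(m)}N$ gives
\[
L_0\le m-\rho+\big(\log^{(m)}N+2\log(1/\gamma)+4\big)/h,
\]
which proves (c). We prove (a) and (b) in four steps.

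\emph{Step 1: setup.} For $s\in[0,1]^n$ let $Z(s)=\sum_je^{-hs_j}$ and $q_i=e^{-hs_i}/Z(s)$. The set
\[
\mathcal S=\{s\in[0,1]^n:\ Z(s)\le2ne^{-h\rho}\}
\]
is convex. It contains the distance vector $(d(w,u))_u$ of every word $w$, because such a vector has $Z\le1+ne^{-h\rho}$, and $h\rho\le\log n$. Fix $s\in\mathcal S$.

For a noise law with density $f$ and survival function $\bar F$, define
\begin{align*}
P_i&=\int f(x-s_i)\prod_{l\ne i}\bar F(x-s_l)\,dx,\\
D_{ij}&=\int f(x-s_i)f(x-s_j)\prod_{l\ne i,j}\bar F(x-s_l)\,dx\quad(j\ne i),
\end{align*}
and $D_i=\sum_{j\ne i}D_{ij}$. Then $P_i$ is the probability that $i$ minimizes $s_i+g_i$.

\emph{Step 2: the unconditioned noise.} Omit the conditioning in the algorithm. Then $\bar F=e^{-H}$ and $f=H'e^{-H}$, where $H=A/(\gamma n)$. Put
\[
c=\frac{\beta}{\gamma n},\qquad U(x)=cZ(s)e^{hx},\qquad V(x)=\sum_jH(x-s_j).
\]
The function $V$ is locally Lipschitz and increases from $0$ to infinity. The rate $H'(x-s_i)$ vanishes for $x<s_i$, and equals $hq_iU(x)e^{A(x-s_i-1)}$ for $x>s_i$. Since all $s_j$ lie in $[0,1]$,
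\[
0\le A(x-s_i-1)\le A(x-1)=\gamma nH(x-1)\le\gamma V(x).
\]
Hence
\begin{equation}\label{eq:rate}
hq_iU(x)\le H'(x-s_i)\le hq_iU(x)e^{\gamma V(x)}\qquad(x>s_i).
\end{equation}
For $x>1$ this holds for every $i$. Summing over $i$ and dividing gives
\begin{equation}\label{eq:share}
q_ie^{-\gamma V(x)}\le\frac{H'(x-s_i)}{V'(x)}\le q_ie^{\gamma V(x)}\qquad(x>1).
\end{equation}
The definitions of $\beta$ and $\mathcal S$ give $U(1)\le\gamma$ and $cn\le\gamma$. For $y\le1$ we have $H(y)\le ce^{hy}$, and for every real $y$ we have $H(y)\ge c(e^{hy}-1)$. Therefore
\begin{equation}\label{eq:early}
H(1-s_i)\le\gamma q_i,\qquad V(1)\le\gamma,\qquad U(x)\le V(x)+\gamma\ \text{ for all }x.
\end{equation}

Now $P_i=\int H'(x-s_i)e^{-V(x)}dx$. Split the integral at $x=1$, apply \eqref{eq:share} and \eqref{eq:early}, and substitute $v=V(x)$. For $\gamma\le1/10$,
\begin{align*}
P_i&\ge q_i\int_\gamma^\infty e^{-(1+\gamma)v}dv=q_i\frac{e^{-\gamma(1+\gamma)}}{1+\gamma}\ge(1-2.1\gamma)\,q_i,\\
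P_i&\le\gamma q_i+q_i\int_0^\infty e^{-(1-\gamma)v}dv\le(1+2.2\gamma)\,q_i .
\end{align*}
Similarly, \eqref{eq:rate} and \eqref{eq:early} give
\begin{align*}
D_i&\le\int H'(x-s_i)V'(x)e^{-V(x)}dx\le hq_i\int_0^\infty(v+\gamma)e^{-(1-\gamma)v}dv\\
&=hq_i\Big(\frac1{(1-\gamma)^2}+\frac\gamma{1-\gamma}\Big)\le(1+3.5\gamma)\,hq_i .
\end{align*}

\emph{Step 3: conditioning.} A tilde marks quantities for the noise conditioned on $g\le L_0$, which is the noise of the algorithm. Let $\eta=e^{-H(L_0)}$ be the mass removed. Since $n\ge2$ and $\gamma\le1/10$, we have $(1/\gamma-2)\log n\ge1/(2\gamma)\ge\log(1/\gamma)$. Thus
\[
H(L_0)=\frac{\eps+\log n}{\gamma}\ge h+2\log n+\log(1/\gamma),
\]
and so $n\eta\le\gamma e^{-h}/n\le\gamma q_i\le\gamma$.

By a union bound, $\tilde P_i\ge P_i-n\eta\ge(1-3.1\gamma)q_i$. Conditioning increases the density and the survival function by a factor of at most $(1-\eta)^{-1}$. It therefore increases $P_i$ and $D_i$ by a factor of at most $(1-\eta)^{-n}\le(1-\gamma)^{-1}\le e^{1.1\gamma}$. As $1-3.1\gamma\ge e^{-4\gamma}$ for $\gamma\le1/10$, we obtain on all of $\mathcal S$
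\begin{equation}\label{eq:final}
e^{-4\gamma}q_i\le\tilde P_i\le e^{4\gamma}q_i,\qquad\tilde D_i\le e^{5\gamma}hq_i .
\end{equation}
This proves (b).

\emph{Step 4: privacy.} Let $s$ and $s+\delta$ be the distance vectors of $w$ and $w'$. By the triangle inequality, $|\delta_j|\le d(w,w')$ for all $j$. The segment between the two vectors lies in $\mathcal S$. Write
\[
\tilde P_i(s)=\int\tilde f(y)\prod_{j\ne i}\Pr[\tilde g>y+s_i-s_j]\,dy .
\]
The density $\tilde f$ is bounded, and is continuous except at two points. By dominated convergence we may differentiate under the integral, and \eqref{eq:final} gives
\[
\Big|\frac{d}{d\tau}\log\tilde P_i(s+\tau\delta)\Big|
=\frac{\big|\sum_{j\ne i}(\delta_j-\delta_i)\tilde D_{ij}\big|}{\tilde P_i}
\le2d(w,w')\,he^{9\gamma}=\eps\,d(w,w').
\]
Integrating over $\tau\in[0,1]$ proves (a).
\end{proof}

\section{Counterexample for the Truncated Gumbel Mechanism}\label{app:gumbel}

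\begin{proof}[Proof of Proposition~\ref{prop:gumbel}]
We first check that for $b\ge\Delta$,
\begin{equation}\label{eq:edge}
\Pr[g<-\Delta+y]\ge\frac{y}{16\Delta}\qquad(0<y\le\Delta).
\end{equation}
Under clipping, the atom at $-\Delta$ has mass $\exp(-e^{\Delta/b})\ge e^{-e}>1/16$. Under conditioning, the density is proportional to $\exp(-z-e^{-z})$ with $z=x/b\in[-1,1]$. On that interval this function lies between $e^{1-e}$ and $e^{-1}$. So the density is at least $e^{2-e}/(2\Delta)>1/(16\Delta)$.

Suppose $M(w)=u$. Then every $v$ with $d(w,v)<\Delta$ is listed, and $d(w,v)+g_v\ge\Delta+g_u\ge0$. Applying \eqref{eq:edge} with $y=\Delta-d(w,v)$ and using independence,
\[
\Pr[M(w)=u]\le\exp\Big(-\frac1{16}\sum_v\big(1-d(w,v)/\Delta\big)\Big).
\]
On the other hand, $M(u)=u$ whenever $g_u\le g_v$ for all $v$, which has probability at least $1/n$. This proves the inequality.

For the example, take a regular simplex of $n-1$ words with side $1$. Add a word $u$ at distance $2$ from all of them, on the perpendicular through the center. For $\eps=2\log n+8$, formula \eqref{eq:b} gives $\alpha=2$ and $b\ge2\Delta/\log2>\Delta$. For $w$ in the simplex, the sum equals $1+(n-2)/2=n/2$. The loss is thus at least $n/32-\log n$. For $n\ge2000$ this exceeds $\eps d(w,u)=4\log n+16$.
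\end{proof}

\section{Lower Bound for All Truncated Mechanisms}\label{app:lower}

As in Section~\ref{sec:overview}, the noise lies in $[0,L]$ with $L=2C$, and $\Lambda=nF$. Atoms are allowed. We use the inequality $1-y\ge4^{-y}$ for $0\le y\le1/2$.

\begin{lemma}\label{lem:outlier}
Let $M$ be an $\eps d$-private $C$-truncated mechanism. Let $S$ be a set of $k\ge1$ words with mutual distances at most $\rho$, and let $u$ be at distance $R>\rho$ from each of them. Put $p=\Pr[g<R-\rho]$. Then $\Pr[M(u)=u]\le e^{\eps R}/(k+1)$. If $k\ge n/2$, then also
\[
kp\le2\eps R+3\qquad\text{and}\qquad(1-p)^{-k}\le4(2+\eps R)e^{\eps R}.
\]
\end{lemma}

\begin{proof}
Take $w\in S$. If $M(w)=u$, then all of $S$ is listed, and $g_v\ge g_u+R-\rho$ for every $v\in S$. So among the $k+1$ noises on $S\cup\{u\}$, the noise $g_u$ is the strict minimum, and at most one lies below $R-\rho$. The latter event is symmetric in these noises and has probability $(1-p)^k(1+kp)$. By symmetry and privacy,
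\[
\frac1n\le\Pr[M(u)=u]\le e^{\eps R}\,\frac{(1-p)^k(1+kp)}{k+1}\le\frac{e^{\eps R}}{k+1}.
\]
Here the first inequality holds because $M(u)=u$ whenever $g_u\le g_v$ for all $v\in\W$.

If $k\ge n/2$, this gives $e^{kp}\le(1-p)^{-k}\le2e^{\eps R}(1+kp)$. Since $1+y\le2e^{y/2}$, we get $kp\le2\eps R+2\log4\le2\eps R+3$. Substituting this back gives the last claim.
\end{proof}

\paragraph{The Hard Vocabulary}
Fix $0<\rho<r\le1$. Put $B=4\eps+6$ and assume $n\ge2B$. The vocabulary consists of three words $u_0,u_1,u_2$ and two clusters $S_1,S_2$, with
\[
|S_2|=\lfloor n/B\rfloor,\qquad|S_1|=n-|S_2|-3\ge n/2 .
\]
Distances inside each cluster are $\rho$. For $i=1,2$, the word $u_i$ is at distance $r$ from each word of $S_i$. All other distances are $1$.

This space is Euclidean, by the standard embedding of an ultrametric. Let $I(v)$ be the block of $v$ in the partition into $S_1$, $S_2$ and three singletons. Let $J(v)$ be its block in the partition into $S_1\cup\{u_1\}$, $S_2\cup\{u_2\}$ and $\{u_0\}$. With mutually orthonormal vectors $\mathbf e_v,\mathbf e'_I,\mathbf e''_J$, the map
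\[
v\mapsto\tfrac1{\sqrt2}\Big(\rho\,\mathbf e_v+\sqrt{r^2-\rho^2}\,\mathbf e'_{I(v)}+\sqrt{1-r^2}\,\mathbf e''_{J(v)}\Big)
\]
is an isometry.

\begin{lemma}\label{lem:hard}
Let $M$ be an $\eps d$-private $C$-truncated mechanism on this vocabulary, and put $p=\Pr[g<1-\rho]$. Then:
\begin{enumerate}[label=(\roman*)]
\item $np\le B$ and $(1-p)^{|S_2|}\ge1/4$;
\item $\Pr[M(u_2)=u_2]\le Be^{\eps r}/n$;
\item $\log^{(m)}n\le\log\big(2\Lambda(L-m+1)+\eps+2\big)$ for every integer $m\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:outlier} for $(S_1,u_0)$ gives $np\le2(2\eps+3)=B$. Thus $p\le1/2$ and $p|S_2|\le1$, which proves (i). The same lemma for $(S_2,u_2)$ gives (ii), because $|S_2|+1\ge n/B$.

For (iii), note that $M(u_0)=u_0$ if $g_{u_0}\le x+1$ and every other noise exceeds $x$. By Lemma~\ref{lem:outlier} for $(S_1,u_0)$,
\[
F(x+1)(1-F(x))^{n-1}\le2e^\eps/n .
\]
If $F(x)\le1/2$, this yields $\Lambda(x+1)\le2e^\eps4^{\Lambda(x)}$. If $F(x)>1/2$, the same bound holds because $4^{\Lambda(x)}>2^n\ge n$. Put $z(x)=2\Lambda(x)+\eps+2$. Using $\eps+2\le2e^\eps$, we get
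\[
z(x+1)\le6e^{\eps+2\Lambda(x)}\le e^{z(x)}\qquad\text{for every real }x .
\]
Hence $n=\Lambda(L)\le z(L)\le\exp^{(m-1)}\big(z(L-m+1)\big)$, which is (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The hypothesis gives $n\ge e^7(2+\eps)\ge2B$, so the hard vocabulary is defined. Suppose it has an $\eps d$-private $C$-truncated mechanism $M$. Put $t=L-m$, so that $t<r-\rho$. Let $p'=\Pr[g<r-\rho]\le p\le1/2$. Lemma~\ref{lem:outlier} for $(S_1,u_1)$ gives
\[
(1-p')^{-(|S_1|+2)}\le16(2+\eps r)e^{\eps r}.
\]
Consider the input $u_2$ and the following three independent events:
\begin{itemize}
\item $g_{u_2}\le1+t$;
\item $g_v\ge1-\rho$ for all $v\in S_2$;
\item $g_v\ge r-\rho$ for all $v\in S_1\cup\{u_0,u_1\}$.
\end{itemize}
If all three occur, every word other than $u_2$ has noisy distance at least $1+r-\rho>1+t$, so $M(u_2)=u_2$. Parts (i) and (ii) of Lemma~\ref{lem:hard} now give
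\[
\Lambda(1+t)\le64B(2+\eps r)e^{2\eps r}.
\]
Since $B\le4(2+\eps)$, part (iii) yields
\[
\log^{(m)}n\le\log\big(513\,(2+\eps)(2+\eps r)e^{2\eps r}\big).
\]
This contradicts the hypothesis, because $513<e^7$.
\end{proof}

\section{Sharp Threshold at Integer Widths}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Here $L=m\ge2$ and $0<\rho<1$ are fixed, and $n$ is large.

\emph{Upper bound.} Use the whole vocabulary as the list. Let the noise take the values $0$ and
\[
x_k=k-\frac{(m-k)\rho}{m}\quad(1\le k\le m),\qquad\text{with}\quad\Lambda(0)=1,\quad\Lambda(x_k)=\log^{(m-k)}n .
\]
For large $n$ these values of $\Lambda$ increase to $\Lambda(x_m)=n$, so they define a law on $[0,m]$. Note that $x_1>1-\rho$, $x_{k+1}>x_k+1$ and $x_m=m$. Fix an input $w$ and an output $u$ in any $(n,\rho,1)$-vocabulary.

Suppose that $g_u=0$, that all other noises are at least $x_1$, and, if $w\ne u$, that $g_w=m$. Then $u$ has noisy distance at most $1$, and every other word has noisy distance at least $\min\{\rho+x_1,m\}>1$. Hence
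\[
n\Pr[M(w)=u]\ge\Big(1-\frac1n\Big)^{n-1}\Big(1-\frac{\log n}{n}\Big)\ge\frac1{2e}.
\]
Conversely, if $u$ wins with $g_u=x_{k+1}$ for some $k\ge1$, then all other noises exceed $x_k$. The latter event has probability $(1-F(x_k))^{n-1}\le e^{1-\Lambda(x_k)}=e/\Lambda(x_{k+1})$. Therefore
\[
n\Pr[M(w)=u]\le\Lambda(x_1)+\sum_{k=1}^{m-1}\Lambda(x_{k+1})\frac{e}{\Lambda(x_{k+1})}=\log^{(m-1)}n+e(m-1).
\]
So the privacy loss between any two inputs is at most $\log^{(m)}n+O(1)$. Distinct inputs are at distance at least $\rho$, and thus $\eps^*\le(\log^{(m)}n+O(1))/\rho$.

\emph{Lower bound.} Fix $r\in(\rho,1]$ and $\theta\in(0,1)$, and let $\eps=\theta\log^{(m)}n/r$. For large $n$ we have $n\ge2B$. Suppose the hard vocabulary has an $\eps d$-private $C$-truncated mechanism $M$.

On input $u_2$, consider the event that $g_{u_2}\le1$ and $g_v\ge1-\rho$ for all $v\in S_2$. By Lemma~\ref{lem:hard}(i), it has probability at least $F(1)/4$. On this event the words of $S_2$ have noisy distance greater than $1$. A word $v\in S_1\cup\{u_0,u_1\}$ has noisy distance $1+g_v$, so it cannot beat $u_2$, and it can tie only if $g_v=0$. Let $X$ count the words of this set with $g_v=0$. Then $X$ is independent of the event, and $\mathbb EX\le np\le B$. By uniform tie-breaking and Jensen's inequality,
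\[
\Pr[M(u_2)=u_2]\ge\frac{F(1)}4\,\mathbb E\frac1{1+X}\ge\frac{F(1)}{4(1+B)} .
\]
Lemma~\ref{lem:hard}(ii) gives $\Lambda(1)\le4B(1+B)e^{\eps r}\le64(2+\eps)^2e^{\eps r}$. Lemma~\ref{lem:hard}(iii) then gives
\[
\log^{(m)}n\le\eps r+2\log(2+\eps)+\log129=(\theta+o(1))\log^{(m)}n,
\]
which is false for large $n$. Hence $\eps^*\ge\theta\log^{(m)}n/r$ for large $n$. Let $\theta\uparrow1$ and $r\downarrow\rho$.
\end{proof}

\section{Truncation Level vs.\ Vocabulary Size}\label{app:logstar}

\begin{lemma}\label{lem:small}
If a $C$-truncated mechanism is $\eps d$-private on $n\ge2$ words at mutual distance $1$, then $L\ge1$ and $e^\eps-1\ge1/(2e(L+1))$.
\end{lemma}

\begin{proof}
If $L<1$, the mechanism always returns its input and is not private. For the second claim, note that $M(u)=u$ whenever $g_u<1+\min_{v\ne u}g_v$. Let $g_{(1)}\le g_{(2)}$ be the two smallest noises. At least one word always meets this condition, and at least two do if $g_{(2)}-g_{(1)}<1$. So \eqref{eq:packing} gives
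\[
e^\eps-1\ge\Pr[g_{(2)}-g_{(1)}<1].
\]
Write $g_u=F^{-1}(Y_u)$, where the $Y_u$ are i.i.d.\ uniform on $(0,1)$ and $F^{-1}$ is the quantile function. The preimages of $[j,j+1)$ for $j=0,\dots,\lfloor L\rfloor$ cut $(0,1/n]$ into at most $L+1$ intervals, with lengths $\ell_j$ summing to $1/n$. On $0<y_1<y_2\le1/n$, the two smallest uniform variables have joint density $n(n-1)(1-y_2)^{n-2}\ge n^2/e$. By Cauchy--Schwarz, they fall in the same interval with probability at least
\[
\frac{n^2}{2e}\sum_j\ell_j^2\ge\frac1{2e(L+1)} .
\]
In that case $g_{(2)}-g_{(1)}<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logstar}]
\emph{Parts (a) and (b).} We have $N=n(\eps+\log n)\le e^n$ if $\eps\le1$, and also if $\eps$ is fixed and $n$ is large. Then $\log^{(m)}N\le1$ for $m=\log^*n+1$. Theorem~\ref{thm:tower} with $\gamma=1/10$ and $\Delta_0=0$ gives
\[
2C^*\le\log^*n+1+48/\eps .
\]
Conversely, let $(C,\eps)$ be feasible. Apply Theorem~\ref{thm:lower} with $r=1$, minimum distance $1/2$ and $m=\lfloor L\rfloor+1$. It gives $\log^{(m)}n\le\kappa$, where $\kappa=2\eps+2\log(2+\eps)+7$. Hence
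\[
\log^*n\le L+1+\log^*\kappa,
\]
which completes (b). If $\eps\le1$, then $\kappa<e^e$, so $\log^*n\le L+3$. Also $e^\eps-1\le(e-1)\eps$, so Lemma~\ref{lem:small} gives $1/\eps\le10(L+1)$ and $L\ge1$. Thus $\log^*n+1/\eps\le24L$, which completes (a).

\emph{Part (c).} Fix $\gamma\in(0,1/10]$ and take $\eps=2e^{10\gamma}\log^{(m)}n/r$. Then $N=O(n\log n)$, so $\log^{(m)}N=(1+o(1))\log^{(m)}n$, while $hr=e^\gamma\log^{(m)}n$. The condition of Theorem~\ref{thm:tower}(c) therefore holds for large $n$. Letting $\gamma\downarrow0$ gives $\eps^*\le(2+o(1))\log^{(m)}n/r$.

If $r<1$, fix $r'\in(r,1]$ and $\theta\in(0,1/2)$. Apply Theorem~\ref{thm:lower} with $r'$ in place of $r$ and minimum distance $(r'-r)/2$. It shows that $\eps=\theta\log^{(m)}n/r'$ is infeasible for large $n$. Let $\theta\uparrow1/2$ and $r'\downarrow r$.

If $r=1$, then $L=m+1$. Let $\eps$ be feasible. Apply Theorem~\ref{thm:lower} with $m+1$ in place of $m$, with $r'=\min\{1,1/\eps\}$ in place of $r$, and with minimum distance $r'/2$. It gives $\log^{(m+1)}n\le\log(2+\eps)+11$, so $\eps\ge e^{-11}\log^{(m)}n-2$.
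\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logconcave}]
The distribution function of a log-concave density is continuous and log-concave. Choose $x_0>0$ with $F(x_0)=1/n$. By \eqref{eq:simplex} and $(1-1/n)^{n-1}\ge1/e$,
\[
\log F(x_0+1)-\log F(x_0)\le\eps+1 .
\]
By Lemma~\ref{lem:small}, $L\ge1$. Since $F(x_0+L)=1$, concavity of $\log F$ gives
\[
\log n=\log F(x_0+L)-\log F(x_0)\le L(\eps+1).\qedhere
\]
\end{proof}

\end{document}
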